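# Worst-Case Complexity of Adaptively Regularized Tensor Methods with Pre-Rejection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive regularization of order $p$ (AR$p$) finds an $\varepsilon$-stationary point of a nonconvex function in $\mathcal O(\varepsilon^{-(p+1)/p})$ evaluations. Cartis, Hauser, Liu, Welzel and Zhu obtained their most efficient implementation by discarding 'directionally transient' model minimizers without evaluating the objective. We determine the worst-case cost of this technique. For every $p\ge3$, a method that steps only to local model minimizers passing their test needs $\Omega(\varepsilon^{-3/2})$ evaluations, whichever minimizers and regularization parameters it selects. Their variants attain this bound when the model is minimized globally. Thus, without transient steps, AR$p$ has no worst-case advantage over cubic regularization. Testing persistence exactly is worse and gives $\Theta(\varepsilon^{-2})$. So does their interpolation-based update without pre-rejection. Finally, we repair the method for $p=3$. From any point, a cubic polynomial is nonincreasing along some ray or along a segment ending at a local minimizer. This yields a replacement for each rejected step, computable in polynomial time, that restores the optimal rate $\mathcal O(\varepsilon^{-4/3})$ using only directionally persistent steps.

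## 1 Introduction

We study the problem $\min_{x\in\mathbb R^d}f(x)$, where $f$ is smooth, bounded below and possibly nonconvex. At an iterate $x$, the AR$p$ method forms the Taylor polynomial and regularized model

$$t(s)=f(x)+\sum_{j=1}^p\frac1{j!}\nabla^jf(x)[s]^j,\qquad m(s)=t(s)+\frac{\sigma}{p+1}\|s\|^{p+1},$$

and steps to an approximate minimizer of $m$. With the standard update of $\sigma$, it reaches $\|\nabla f(x)\|\le\varepsilon$ in $\mathcal O(\varepsilon^{-(p+1)/p})$ evaluations [3]. This rate is optimal [6].

For $p\ge3$ the model may have several minimizers of very different quality. Cartis, Hauser, Liu, Welzel and Zhu [9] call a minimizer *persistent* if it can be continued as $\sigma\to\infty$, and *transient* otherwise. They test this property along the direction of the step and pre-reject the steps that fail. Together with an interpolation-based update of $\sigma$, this gives their best-performing algorithm. No complexity bound for these modifications is proved in [9], so it is unclear whether they keep the rate that motivates the use of higher derivatives. The following example shows what can go wrong.

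**Example 1.1.** Let $t(u,v)=-u+v^2-v^3/3$, let $s=(u,v)$ minimize $m$ globally, and put $\lambda=\sigma\|s\|^{p-1}$. If $v\ne0$, stationarity gives $u=1/\lambda$ and $v=2+\lambda$, and comparison with $(u,0)$ gives $v\ge3$. The derivative of $t(\tau s)$ at $\tau=1/v$ is then $v-u>0$. The step crosses a hump and is pre-rejected. If $v=0$, comparison with $(0,u)$ gives $u<4$. So the steep descent beyond the hump limits the length of every accepted step, although it is never used.

In this example a solver could avoid the difficulty by returning the non-global minimizer on the $u$-axis. Our main lower bound removes that possibility.

**Existing literature.** Cubic regularization needs $\mathcal O(\varepsilon^{-3/2})$ evaluations [12], whereas Newton's method can be as slow as steepest descent [7]. The general theory is presented in [8]. The implementation of Birgin et al. [2] also rejects steps without evaluating them. It keeps the optimal rate by switching its test off after a fixed number of rejections. The effect of the choice of minimizer on local convergence is analysed in [14].

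Ahmadi and Zhang [1] showed that local minimizers of cubic polynomials can be found by semidefinite programming. This underlies the third-order Newton method of [13] and its globalization in [4], which has an $\mathcal O(\varepsilon^{-2})$ bound. Jarre [10] gave a quartic on which piecewise linear descent paths need exponentially many segments.

**Contributions.** The following table lists the worst-case evaluation complexities for $p\ge3$.

| Method | Trial step | Complexity | Reference |
|---|---|---|---|
| AR$p$-Simple | approximate minimizer | $\Theta(\varepsilon^{-(p+1)/p})$ | [3, 6] |
| AR$p$-Interp | global minimizer | $\Theta(\varepsilon^{-2})$ | Theorem 2.1 |
| AR$p$-Simple with exact persistence test | any local minimizer | $\Theta(\varepsilon^{-2})$ | Theorem 3.3 |
| Directional test, any rule for $\sigma$ | any local minimizer | $\Omega(\varepsilon^{-3/2})$ | Theorem 3.4 |
| AR$p$-Simple$^+$, AR$p$-Interp$^+$ | global minimizer | $\Theta(\varepsilon^{-3/2})$ | Theorem 3.7 |
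| AR3 with redirection | approximate minimizer | $\mathcal O(\varepsilon^{-4/3})$ | Theorem 4.5 |

All new upper bounds are independent of the dimension. All new lower bounds use at most five variables, and their examples have derivatives of every order bounded uniformly in $\varepsilon$.

### 1.1 The AR$p$ variants

While $\|\nabla f(x)\|>\varepsilon$, a solver returns a trial step $s$ with $m(s)<m(0)$. The step is judged by the ratio
$$\rho=\frac{f(x)-f(x+s)}{\delta^{\rm pred}},$$
where $\delta^{\rm pred}=t(0)-t(s)$ in AR$p$-Simple and $\delta^{\rm pred}=m(0)-m(s)$ in AR$p$-Interp. The parameters satisfy $0<\eta_1<\eta_2<1$, $0<\gamma_1<1<\gamma_2\le\gamma_{\max}$, $\chi_{\min}>0$ and $\sigma_{\rm init}\ge\sigma_{\min}>0$. We use only the following properties of the updates in [9].

- If $\rho<\eta_1$, the step is rejected and $\sigma$ is multiplied by a factor in $[\gamma_2,\gamma_{\max}]$.
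- If $\eta_1\le\rho<\eta_2$, the step is accepted and $\sigma$ is unchanged.
- If $\rho\ge\eta_2$, the step is accepted and $\sigma$ becomes $\max\{\gamma_1\sigma,\sigma_{\min}\}$. AR$p$-Interp may choose another value in $[\sigma_{\min},\sigma]$, but only if $m(s)-t(s)\ge\chi_{\min}$.

For a step $s$, write
$$\varphi(\tau)=t(\tau s)-t(0)=\sum_{j=1}^pa_j\tau^j,\qquad P(\tau)=\tau\varphi''(\tau)-p\varphi'(\tau).$$

**Definition 1.2** ([9]). A local minimizer of $m$ is *persistent* if it lies on a continuous curve of local minimizers defined for all larger $\sigma$. A step is *directionally persistent* if $\varphi'<0$ and $P>0$ on $[0,1)$. Otherwise it is *directionally transient*.

The variants marked $^+$ pre-reject directionally transient steps: they multiply $\sigma$ by $\gamma_2$ without evaluating $f$. The relaxation of this test in [9] is inactive at exact stationary points of $m$.

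### 1.2 Preliminaries

**Function class.** In Sections 2 and 3 we assume $p\ge3$, $0<\varepsilon\le1/2$, and
$$f(x_0)-\inf f\le\Lambda,\qquad \|\nabla^jf\|\le\Lambda\quad(2\le j\le p+1).$$
Positive constants $c,C$, and those in $\mathcal O(\cdot)$, depend only on $p$, $\Lambda$ and the algorithm's parameters. Upper bounds hold for every $\Lambda$. Lower bounds hold for some $\Lambda$ independent of $\varepsilon$.

**Notation.** We write $g,H,T$ for the first three derivatives of $f$ at $x$. For a step $s$ we put
$$r=\|s\|,\qquad\lambda=\sigma r^{p-1},\qquad E=\lambda r^2.$$
A stationary point of $m$ satisfies $\nabla t(s)=-\lambda s$, so $\varphi'(1)=-E$. A local minimizer of $m$ also minimizes $t$ locally on the sphere of radius $r$, and hence
$$\nabla^2t(s)[e]^2+\lambda\|e\|^2\ge0\qquad\text{for all }e\perp s.\tag{1}$$

The following estimates are standard [3].

**Lemma 1.3.** *Let $s$ be a stationary point of $m$ with $m(s)<m(0)$, and let $\sigma\ge\sigma_{\min}$.*

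*(a) We have $t(0)-t(s)>E/(p+1)$. There is a constant $\sigma_*$ such that both ratios are at least $\eta_2$ when $\sigma\ge\sigma_*$.*

*(b) If $\|\nabla f(x+s)\|>\varepsilon$, then $r\ge c(\varepsilon/\sigma)^{1/p}$ and $E\ge c\varepsilon r$.*

*Proof.* The first inequality restates $m(s)<m(0)$. Since $|f(x+s)-t(s)|\le Cr^{p+1}$, the Simple ratio is within $C/\sigma$ of $1$. When it is positive, the Interp ratio is larger. Part (b) follows from $\|\nabla f(x+s)\|\le(\sigma+C)r^p\le C'\sigma r^p$. ∎

By (a), only boundedly many trial steps are evaluated at each iterate. It therefore suffices to count accepted steps.

**Structure of the paper.** Section 2 treats the interpolation-based update, Section 3 pre-rejection, and Section 4 redirection. Two longer proofs are deferred to Appendix A.

## 2 The interpolation-based update

It is noted in [9] that, for $p\ge3$, the optimal rate has been established only for the Simple ratio. It fails for the Interp ratio.

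**Theorem 2.1.** *For $p\ge3$, AR$p$-Interp with global model minimizers has complexity $\Theta(\varepsilon^{-2})$. The lower bound holds in one dimension.*

*Proof.* By Lemma 1.3(a), $\sigma$ stays bounded. Comparison with steps along $-g$ gives
$$m(0)-\min m\ge\max_{0\le\alpha\le1}(\varepsilon\alpha-C\alpha^2)\ge c\varepsilon^2.$$
Each accepted step decreases $f$ by at least $\eta_1$ times this amount, which proves the upper bound.

For the lower bound we prescribe Taylor data and interpolate, in the manner of [7]. Put $b=\sigma_{\rm init}/(p+1)$. Let $B(s)=1$ if $p=3$ and $B(s)=s^{p-3}+10^{p-3}$ otherwise. Take $\varepsilon$ small enough that $a=\varepsilon/(bB(0))\le1$, and define
$$W(s)=b\,(s-1)^2\big((s-a)^2+a^2\big)B(s),\qquad q(s)=W(s)-W(0)-bs^{p+1}.$$
Then $q$ has degree at most $p$ and bounded coefficients. Also $q'(0)=-2\varepsilon+\mathcal O(\varepsilon^2)$ and $0<W(0)\le C\varepsilon^2$.

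The model built from $q$ is
$$W(s)-W(0)+b\big(|s|^{p+1}-s^{p+1}\big).$$
Its unique global minimizer is $s=1$. Indeed, $W(s)>0$ for $s\ne1$ unless $p$ is even and $s\le-10$. In that case $|W(s)|\le\frac32b|s|^{p+1}$, while the last term equals $2b|s|^{p+1}$.

Let $N=\lfloor\varepsilon^{-2}\rfloor$. Choose a smooth, compactly supported $\chi\ge0$ that equals $1$ near $0$ and whose integer translates sum to $1$. Set
$$f(x)=\sum_{k\in\mathbb Z}\chi(x-k)\Big(q(x-k)-\eta_1W(0)\min\{\max\{k,0\},N\}\Big).$$
This function and each of its derivatives are bounded uniformly in $\varepsilon$. At $x=0,\dots,N-1$, the gradient exceeds $\varepsilon$ in absolute value, the step is $1$, and $\rho=\eta_1$. Started at $0$, the method accepts all these steps and never changes $\sigma$. ∎

## 3 The pre-rejection framework

### 3.1 Properties of the test

Pre-rejection eliminates the preceding example, because it makes the two ratios comparable.

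**Lemma 3.1.** *If a stationary point $s$ of $m$ is directionally persistent, then*
$$E+\sum_{j=1}^p|a_j|\le C\,(m(0)-m(s)).$$

*Proof.* The derivative of $-\varphi'(\tau)/\tau^p$ is $-P(\tau)/\tau^{p+1}<0$. Hence $-\varphi'(\tau)\ge E\tau^p$ on $(0,1]$. The polynomial $\varphi(\tau)+E\tau^{p+1}/(p+1)$ is therefore nonincreasing on $[0,1]$, and its supremum norm there is $m(0)-m(s)$. All norms on polynomials of degree at most $p+1$ are equivalent. ∎

The test also stops rejecting once $\sigma$ is large, although the threshold depends on $\varepsilon$.

**Lemma 3.2.** *There are constants $C_1,C_2$ with the following properties.*

*(a) A stationary point of $m$ with $\lambda\ge C_1(1+r^{p-2})$ is directionally persistent and has $\nabla^2m(s)\succ0$.*

*(b) If $\|g\|>\varepsilon$ and $\sigma\ge C_2\varepsilon^{1-p}$, every stationary point of $m$ is a persistent minimizer and is directionally persistent.*

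*Proof.* (a) For large $C_1$ we have $\|\nabla^2t\|\le\lambda/2$ on the ball of radius $r$. Thus $\nabla^2m(s)\succeq\lambda I/2$. On $[0,1]$ we get $|\varphi''|\le E/2$, $\varphi'\le-E/2$ and $P\ge(p-1)E/2$.

(b) If $r\ge1$, the hypothesis of (a) holds once $\sigma\ge2C_1$. If $r<1$ and it fails, then $\lambda<2C_1$ and $\varepsilon<\|g\|\le(\lambda+C)r$. This forces $\sigma=\lambda/r^{p-1}\le C\varepsilon^{1-p}$. So, for large $C_2$, part (a) applies to all stationary points for all $\sigma\ge C_2\varepsilon^{1-p}$. These points are nondegenerate local minimizers and lie in a bounded set. The implicit function theorem continues each of them to $\sigma=\infty$. ∎

By Lemmas 1.3(a) and 3.2(b), both forms of pre-rejection maintain
$$\sigma\le C\varepsilon^{1-p}.\tag{2}$$

In the constructions below, $\psi$ is a fixed smooth function on $\mathbb R$ that is bounded, has bounded derivatives, and satisfies $\psi(z)=-z$ on $[-1,2]$. The function $\chi$ is smooth, compactly supported and equal to $1$ near the origin. We identify $\mathbb C$ with $\mathbb R^2$ and start at $x_0=0$.

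### 3.2 Rejecting transient minimizers

The directional test was introduced as an inexpensive substitute for testing persistence itself. The exact test turns out to have the complexity of steepest descent.

**Theorem 3.3.** *Run AR$p$-Simple with local model minimizers, and pre-reject those that are not persistent. For $p\ge3$ the complexity is $\Theta(\varepsilon^{-2})$. The lower bound holds in $\mathbb R^3$, for every choice of minimizers and regularization parameters.*

*Proof.* By Lemma 1.3 and (2), each accepted step except the last decreases $f$ by at least $c\varepsilon(\varepsilon/\sigma)^{1/p}\ge c'\varepsilon^2$.

For the lower bound, define on $\mathbb R\times\mathbb C$
$$f(u,v)=\psi(2\varepsilon u)-\chi(v)\Big(\tfrac12|v|^2+\tfrac13\operatorname{Re}v^3\Big).$$
On the part of the $u$-axis between $0$ and $1/(2\varepsilon)$, the gradient has norm $2\varepsilon$. Up to a constant, the Taylor polynomial there is $-2\varepsilon u-\frac12|v|^2-\frac13\operatorname{Re}v^3$.

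Let $s=(u,v)$ be a local model minimizer, so that $\lambda u=2\varepsilon$. Suppose $v\ne0$. Rotating $v$ shows that $v^3>0$, and by symmetry we may assume $v>0$. Stationarity gives $\lambda=1+v$. Then (1) with $e=(v,-u)$ gives $\lambda v^2\ge vu^2$, that is,
$$v(1+v)^3\ge4\varepsilon^2.$$
So either $v=0$ or $|v|$ is bounded below independently of $\sigma$.

A persistent curve tends to $0$ as $\sigma\to\infty$, because $\sigma r^p=\|\nabla t(s)\|$. By continuity, $v=0$ along the whole curve. Condition (1) then gives $\lambda\ge1$, so $u\le2\varepsilon$. The iterates stay on the axis and need at least $1/(4\varepsilon^2)$ steps to leave the segment. ∎

### 3.3 Rejecting directionally transient minimizers

We now prove the main lower bound.

**Theorem 3.4.** *There are functions $f_\varepsilon:\mathbb R^5\to\mathbb R$, bounded together with each of their derivatives uniformly in $\varepsilon$, with the following property. Let $p\ge3$, $x_0=0$ and $x_{k+1}=x_k+s_k$. Suppose each $s_k$ is a directionally persistent local minimizer of the AR$p$ model at $x_k$ for some $\sigma_k>0$. Then*
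$$\|\nabla f_\varepsilon(x_k)\|>\varepsilon\qquad\text{for all }k\le10^{-6}(2\varepsilon)^{-3/2}.$$

The construction uses the following cubic on $\mathbb R\times\mathbb C\times\mathbb C$, with $K=100$ and $\mu=10^{-6}$:
$$t_*(u,v,w)=-u+V(v,w),\qquad V(v,w)=-\frac\mu2|v|^2-\frac\mu3\operatorname{Re}v^3+\frac K2|w|^2-\frac12\operatorname{Re}(\bar vw^2).$$
The negative curvature in $v$ prevents long steps along the $u$-axis from being local minimizers. The term $\operatorname{Re}v^3$ prevents new minimizers from branching off the axis. The coupling with $w$ moves all remaining minimizers behind a hump.

**Lemma 3.5.** *Let $p\ge3$ and $\sigma>0$, and let $s=(u,v,w)$ be a local minimizer of the model built from $t_*$. Then either $v=w=0$ and $0<u\le1/\mu$, or $\varphi'(\tau)>0$ for some $\tau\in(0,1)$.*

*Proof.* Stationarity in $u$ gives $u=1/\lambda$. If $v=0$, stationarity in $v$ gives $w=0$, and (1) gives $\lambda\ge\mu$. This is the first alternative.

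Suppose $v\ne0$. The rotation $(v,w)\mapsto(e^{2i\vartheta}v,e^{i\vartheta}w)$ preserves $\|s\|$ and every term of $t_*$ except $\operatorname{Re}v^3$. Local minimality therefore forces $v^3>0$, and by symmetry we may assume $v>0$. Rotating $w$ alone then shows that $w$ is real. The stationarity equations are
$$(K+\lambda-v)\,w=0,\qquad w^2=2v(\lambda-\mu-\mu v).\tag{3}$$
For real $e=(e_u,e_v,e_w)\perp s$, condition (1) reads
$$\lambda e_u^2+(\lambda-\mu-2\mu v)e_v^2-2we_ve_w+(K+\lambda-v)e_w^2\ge0.\tag{4}$$

*The case $w=0$.* Here $\lambda=\mu(1+v)$. Taking $e=(0,0,1)$ in (4) gives $v\le K+\lambda$, so $v\le101$. Taking $e=(v,-u,0)$ gives $\lambda^3v\ge\mu$. This is impossible, since $\lambda^3v\le102^4\mu^3<\mu$.

*The case $w\ne0$.* Here $v=K+\lambda$. The vector $e=(-2\lambda v,\,1,\,v/w)$ is orthogonal to $s$, and (4) gives
$$4\lambda^3v^2\ge2v-\lambda\ge v.$$
Thus $4\lambda^3(K+\lambda)\ge1$, so $\lambda>1/10$. It follows that $\mu(1+v)\le\lambda/2$, and (3) yields $\lambda v\le w^2\le2\lambda v$. Consequently, for $\tau\ge0$,
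$$\varphi'(\tau)=-\frac1\lambda+(Kw^2-\mu v^2)\tau-\Big(\mu v^3+\frac32vw^2\Big)\tau^2\ \ge\ -\frac1\lambda+\frac{K\lambda v}2\tau-4\lambda v^2\tau^2.$$
At $\tau=K/(16v)<1$ the right-hand side equals $(K^2\lambda^2-64)/(64\lambda)$. This is positive because $K\lambda>10$. ∎

*Proof of Theorem 3.4.* Put $\delta=\sqrt{2\varepsilon}\le1$ and
$$f_\varepsilon(u,v,w)=\psi(\delta^2u)+\chi(v,w)\,\delta^3V(v/\delta,w/\delta).$$
The cubic $\delta^3V(\cdot/\delta)$ has bounded coefficients, which gives the uniform bounds.

On the $u$-axis between $0$ and $\delta^{-2}$, the gradient has norm $2\varepsilon$. The Taylor polynomial of any order $p\ge3$ there is a constant plus $\delta^3t_*(s/\delta)$. This scaling changes $\sigma$ but preserves local minimality and the sign of $\varphi'$. By Lemma 3.5, each admissible step moves forward along the axis by at most $\delta/\mu$. Leaving the segment takes more than $\mu\delta^{-3}$ steps. ∎

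**Remark 3.6.** The proof uses only that $s$ minimizes $t$ locally on a sphere, with multiplier $\lambda>0$. It therefore also covers other powers of the Euclidean norm and Euclidean trust regions. It applies to every test that accepts only steps along which $t$ is nonincreasing.

Exact minimizers satisfy the subproblem termination conditions of [9], so the bound applies to the worst case of the algorithms stated there. It does not exclude better behaviour from a particular solver that returns points other than local minimizers.

### 3.4 A matching upper bound

**Theorem 3.7.** *For $p\ge3$, AR$p$-Simple$^+$ and AR$p$-Interp$^+$ with global model minimizers have complexity $\Theta(\varepsilon^{-3/2})$.*

The bound (2) alone gives only $\mathcal O(\varepsilon^{-2})$. We improve it by showing that each large rise in $\sigma$ is paid for by the preceding step.

Let $x_0,\dots,x_N$ be successive distinct iterates, all with gradient norm above $\varepsilon$. For $k<N$, let $s_k$ be the step accepted at $x_k$ and $\sigma_k$ its parameter. Define
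$$D_k=f(x_k)-f(x_{k+1}),\qquad z_k=\sqrt\varepsilon\,(\sigma_k/\varepsilon)^{1/p}.$$
Lemmas 1.3(b) and 3.1 give
$$r_k\ge c\sqrt\varepsilon/z_k,\qquad D_k\ge cE_k\ge c'\varepsilon r_k\ge c''\varepsilon^{3/2}/z_k.\tag{5}$$

**Lemma 3.8.** *The following holds for every sufficiently large constant $Z$. Let $1\le k<N$, $z_k\ge Z$ and $\sigma_k>\gamma_1\sigma_{k-1}$. If $s_k$ is not the first trial step at $x_k$, then $D_{k-1}\ge c\,\varepsilon^{3/2}z_k$.*

*Proof.* See Appendix A.1. ∎

*Proof of Theorem 3.7.* The lower bound is Theorem 3.4. For the upper bound, take $Z$ as in Lemma 3.8 with $Z^p>\max\{\sigma_*,\sigma_{\min}\}$, and note that $\sigma_k\ge z_k^p$. Put
$$\Phi_k=\max\{0,\log(z_k/Z)\},\qquad c_0=\tfrac1p\log(1/\gamma_1).$$
We claim that, for $1\le k<N$,
$$\Phi_k-\Phi_{k-1}+c_0\le C\,D_{k-1}\,\varepsilon^{-3/2}.\tag{6}$$

Suppose first that $z_k\le Z$ or $\sigma_k\le\gamma_1\sigma_{k-1}$. Then $\Phi_k\le\max\{0,\Phi_{k-1}-c_0\}$. If $\Phi_{k-1}\ge c_0$, the left side of (6) is nonpositive. Otherwise it is at most $c_0$, and $z_{k-1}\le C$, so (5) gives (6).

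Suppose next that $z_k>Z$ and $\sigma_k>\gamma_1\sigma_{k-1}$. If $s_k$ is not the first trial step at $x_k$, then Lemma 3.8 gives (6), because the left side is at most $Cz_k$.

If $s_k$ is the first trial step, then $\sigma_{k-1}\ge\sigma_k>\sigma_*$, so the preceding step had $\rho\ge\eta_2$. Since $\sigma_k>\max\{\gamma_1\sigma_{k-1},\sigma_{\min}\}$, the exceptional branch of the Interp update was used. Hence $E_{k-1}\ge\chi_{\min}$ and $D_{k-1}\ge c$, while the left side of (6) is at most $c_0$.

Summing (6) gives $c_0(N-1)\le\Phi_0+C\Lambda\varepsilon^{-3/2}$. By (2), $\Phi_0=\mathcal O(\log(1/\varepsilon))$. ∎

## 4 Redirecting transient steps

Theorem 3.4 combines two requirements: the step minimizes the model locally, and it passes the directional test. A safeguard like that of [2] gives up the second requirement. For $p=3$ we show that one can give up the first instead, and only in iterations where the test fails.

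### 4.1 Monotone steps of cubic polynomials

Call a point $s$ *monotone* for $F$ if $\tau\mapsto F(\tau s)$ is nonincreasing on $[0,1]$. A *monotone ray* is a ray from the origin consisting of monotone points.

**Theorem 4.1.** *Let $F$ be a polynomial of degree at most three with $\nabla F(0)\ne0$. Then $F$ has a monotone ray, or a monotone stationary point with positive definite Hessian.*

*Proof.* The set $U$ of monotone points is closed and star-shaped. Suppose it contains no ray. Then it is compact. Among the minimizers of $F$ on $U$, choose $s$ of largest norm. We have $F(s)<F(0)$.

The polynomial $q(\tau)=\nabla F(\tau s)^{\mathsf T}s$ is nonzero, has degree at most two, and is nonpositive on $[0,1]$. By minimality, it is positive immediately to the right of $1$. Hence
$$q(\tau)=(\tau-1)\ell(\tau),$$
where $\ell$ is affine, $\ell(1)>0$ and $\ell(0)\ge0$. If $\ell(0)=0$, then $q>0$ on $(-\infty,0)$, and the ray through $-s$ is monotone. This is excluded, so $\ell>0$ on $[0,1+\delta]$ for some $\delta>0$.

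For $y$ near $s$, the polynomial $\nabla F(\tau y)^{\mathsf T}y$ therefore has exactly one zero $\tau_y$ in $[0,1+\delta]$. It is negative before this zero and positive after it. Thus $\tau_yy\in U$ and
$$F(y)\ge F(\tau_yy)\ge F(s).$$
So $s$ is a local minimizer. Moreover, $F(y)=F(s)$ forces $\tau_y=1$, and hence $y\in U$.

Suppose $\nabla^2F(s)n=0$ for some $n\ne0$. Then $F(s+\beta n)-F(s)$ is a multiple of $\beta^3$, and it vanishes by local minimality. For small $|\beta|$, the points $s+\beta n$ thus minimize $F$ on $U$. Some of them have larger norm than $s$, a contradiction. ∎

**Corollary 4.2.** *Let $F$ have degree at most three, and let $y\ne0$ satisfy $\nabla F(y)=0$ and $\nabla^2F(y)\succeq0$.*

*(a) If $\nabla F(0)^{\mathsf T}y<0$, then $y$ is monotone. Otherwise the ray through $-y$ is monotone.*

*(b) If $\nabla^2F(y)$ is singular, then $F$ has a monotone ray.*

*Proof.* (a) Write $\nabla F(\tau y)^{\mathsf T}y=(\tau-1)\ell(\tau)$, with $\ell$ affine and $\ell(1)\ge0$. If $\ell(0)>0$, then $\ell\ge0$ on $[0,1]$. Otherwise $\ell\le0$ on $(-\infty,0]$.

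(b) By (a) we may assume $\nabla F(0)\ne0$. If there were no monotone ray, Theorem 4.1 would give a stationary point $s\ne y$ with positive definite Hessian. The derivative of $F(s+\tau(y-s))$ would be a positive multiple of $\tau(1-\tau)$. This gives negative curvature at $y$, a contradiction. ∎

The last argument is the one behind the uniqueness of strict local minimizers of cubics [1]. Choosing between opposite directions to neutralize a cubic term is also used in [5].

### 4.2 Computing a descent step

From now on $p=3$. Given $\lambda,R>0$, call $s$ a *$(\lambda,R)$-descent step* if $\|s\|\le R$ and
$$g^{\mathsf T}s<0,\qquad\nabla t(\tau s)^{\mathsf T}s\le-\lambda\tau\|s\|^2\quad(0\le\tau\le1),\tag{7}$$
$$\|s\|\ge R/2\quad\text{or}\quad\|\nabla t(s)\|\le4\lambda R.\tag{8}$$
We count real arithmetic operations. Finding a root of a univariate polynomial of bounded degree counts as one operation.

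**Proposition 4.3.** *If $\|g\|>5\lambda R$, a $(\lambda,R)$-descent step exists. It can be computed in a number of operations polynomial in $d$ and $\log M$, where*
$$M=\max\{\|g\|/(\lambda R),\ \|H\|_F/\lambda,\ R\|T\|_F/\lambda\}.$$

*Proof.* See Appendix A.2. ∎

A descent step need not be directionally persistent, but it can be split. For $p=3$ we have the identity
$$P(\tau)=-\varphi'(\tau)-2\varphi'(0)-\tau\varphi''(0).\tag{9}$$
So a descent step is directionally persistent if $\varphi''(0)\le0$. By the definition of $P$, the same holds if $\varphi''\ge0$ on $[0,1]$. In the remaining case, $\varphi''$ changes from positive to negative at some $\tau_1\in(0,1)$, and $\tau_1s$ is directionally persistent.

### 4.3 An optimal method without transient steps

**Procedure 4.4 (Redirection).** In AR3-Simple$^+$, replace each pre-rejection by the following steps.

1. Put $R=(\varepsilon/(5\sigma))^{1/3}$ and $\lambda=\sigma R^2$. Compute a $(\lambda,R)$-descent step $s$.
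2. If $s$ is directionally transient, evaluate the derivatives at $x+\tau_1s$. Test the remaining step $(1-\tau_1)s$ using the Taylor polynomial at that point. If it is directionally transient, go to step 4.
3. Evaluate $f$ and $\nabla f$ at $x+s$. If $f(x)-f(x+s)\ge\sigma R^4/10$ or $\|\nabla f(x+s)\|\le\varepsilon$, move to $x+s$ by these one or two steps, keep $\sigma$, and end the iteration.
4. Keep $x$ and multiply $\sigma$ by $\gamma_2$.

**Theorem 4.5.** *Let $f$ be bounded below with $L$-Lipschitz third derivative. Let the subproblem solver return steps satisfying $m(s)<m(0)$ and $\|\nabla m(s)\|\le\theta\|s\|^3$. Then AR3 with redirection takes only directionally persistent steps and terminates after $\mathcal O(\varepsilon^{-4/3})$ evaluations. The constant depends only on $L$, $f(x_0)-\inf f$, $\theta$ and the algorithm's parameters. The same bound holds if the solver is omitted and every iteration uses Procedure 4.4.*

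*Proof.* Persistence holds by construction. We show that Procedure 4.4 succeeds whenever $\sigma\ge L$. Put $S=\lambda\|s\|^2$, so that $L\|s\|^4\le S$. Let $e(\tau)=f(x+\tau s)-t(\tau s)$. Then
$$|e^{(j)}(\tau)|\le\frac{S\,\tau^{4-j}}{(4-j)!}\qquad(j=1,2,3).$$

*Step 2.* Let $\tilde\varphi$ be the cubic Taylor polynomial of $f(x+\tau s)-f(x)$ at $\tau_1$. Then $\tilde\varphi-\varphi$ is the cubic Taylor polynomial of $e$ at $\tau_1$. By the binomial theorem, for $\tau\in[\tau_1,1]$,
$$|\tilde\varphi'-\varphi'|\le S\tau^3/6,\qquad|\tilde\varphi''-\varphi''|\le S\tau^2/2.$$
By (7), $\tilde\varphi'\le-5S\tau/6<0$. Apply (9) with the origin moved to $\tau_1$, where $\varphi''$ vanishes. This gives
$$(\tau-\tau_1)\varphi''(\tau)-3\varphi'(\tau)=-\varphi'(\tau)-2\varphi'(\tau_1)\ge S\tau+2S\tau_1.$$
Replacing $\varphi$ by $\tilde\varphi$ changes the left side by at most $S\tau$, so it stays positive. The remaining step therefore passes the test.

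*Step 3.* The derivative of $f(x+\tau s)$ is at most $-5S\tau/6$, so $f(x)-f(x+s)\ge5S/12$. If $\|s\|\ge R/2$, this exceeds $\sigma R^4/10$. Otherwise (8) gives
$$\|\nabla f(x+s)\|\le4\sigma R^3+LR^3/6<\varepsilon.$$

*Counting.* An ordinary trial step has $|\rho-1|\le L/(6\sigma)$. Hence every iteration with $\sigma\ge L/(1-\eta_1)$ succeeds, and $\sigma$ never exceeds a constant $\sigma_{\max}$.

A successful, nonterminal redirection decreases $f$ by at least $(\varepsilon/5)^{4/3}/(10\sigma_{\max}^{1/3})$. A successful, nonterminal ordinary step decreases $f$ by at least $\eta_1\sigma_{\min}\|s\|^4/4$, where
$$\varepsilon<\|\nabla f(x+s)\|\le(L/6+\theta+\sigma_{\max})\|s\|^3.$$
There are thus $\mathcal O(\varepsilon^{-4/3})$ successes. Each failure multiplies $\sigma$ by at least $\gamma_2$, and each success multiplies it by at least $\gamma_1$. Since $\sigma\le\sigma_{\max}$, the number of failures has the same order. Each iteration evaluates at most two new points. ∎

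The exponent $4/3$ is optimal for this function class [6], and the procedure does not require knowledge of $L$.

## 5 Conclusions

For tensor methods that step to local model minimizers, directionally transient steps are necessary to improve on cubic regularization in the worst case. Pre-rejecting them gives the exponent $3/2$ at best, for every order $p\ge3$. Exact persistence gives the exponent $2$, as does the model-based ratio without pre-rejection. For $p=3$, redirection recovers the optimal exponent, and it changes nothing in iterations that pass the test.

These worst-case results do not conflict with the practical gains reported in [9], and we have not tested redirection numerically. Two questions remain open.

- Does the upper bound of Theorem 3.7 hold for every selection of local minimizers? Lemmas 1.3, 3.1 and 3.2 give only $\mathcal O(\varepsilon^{-2})$ in that generality.
- Can a suitably designed inexact solver make the unmodified AR3-Simple$^+$ optimal?

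## A Deferred proofs

### A.1 Proof of Lemma 3.8

We first adapt the classical curvature condition for global minimizers of regularized quadratics [8]. If $s$ is a global model minimizer with $r\le1$, then
$$H+(\lambda+C_3r)I\succeq0\tag{10}$$
for a constant $C_3$. Indeed, $\|\nabla^2t-H\|\le C_3r$ on the ball of radius $r$. If $\|s+e\|=r$, then $\nabla t(s)^{\mathsf T}e=\lambda\|e\|^2/2$, and so
$$0\le t(s+e)-t(s)\le\tfrac12\big(H[e]^2+(\lambda+C_3r)\|e\|^2\big).$$
Every direction not orthogonal to $s$ is a multiple of such an $e$. This proves (10) by continuity.

*The rejected step.* Write $z=z_k$. Let $s$ be the trial step immediately before $s_k$, with associated quantities $\sigma,r,\lambda,E$. Since $\sigma\ge Z^p/\gamma_{\max}\ge\sigma_*$ for large $Z$, this step was pre-rejected, and $\sigma=\sigma_k/\gamma_2$.

Adding the optimality inequalities for the two parameters gives $r\ge r_k$. Together with (5), this yields
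$$r\ge c\sqrt\varepsilon/z,\qquad\lambda\ge c\sqrt\varepsilon\,z,\qquad\lambda/r=\sigma r^{p-2}\ge cZ^2.\tag{11}$$
Moreover $r<1$, since otherwise Lemma 3.2(a) would apply for large $Z$.

From $\varphi'(1)=-E$ we obtain $2a_2=-E-a_1+\mathcal O(r^3)$. Hence, on $[0,1]$,
$$P(\tau)=-a_1\big(p-(p-1)\tau\big)+\tau\big((p-1)E+\mathcal O(r^3)\big).$$
By (11), $E$ dominates the error term when $Z$ is large. If $a_1<0$, then $P>0$ on $[0,1]$. In that case $-\varphi'/\tau^p$ decreases to $E>0$, so $s$ would pass the test. Therefore
$$a_1=g^{\mathsf T}s\ge0,\qquad H[s]^2=2a_2\le-\lambda r^2/2.\tag{12}$$
In particular, $\lambda\le2\Lambda$.

Let $A=H+(\lambda+C_3r)I\succeq0$. Stationarity gives $g=-As+\mathcal O(r^2)$, so (12) implies $A[s]^2\le Cr^3$. By the Cauchy–Schwarz inequality for $A$, and since $r\le\lambda$,
$$(g^{\mathsf T}y)^2\le Cr^3\big(|H[y]^2|+\lambda\|y\|^2\big)\qquad\text{for all }y.\tag{13}$$

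*The preceding accepted step.* Take $y=s_{k-1}$, and denote its quantities by $r',\lambda',E',D'$. Fix a sufficiently small constant $\delta>0$. If $r'\ge\delta\lambda$, then (5) and (11) give $D'\ge c\varepsilon r'\ge c'\varepsilon^{3/2}z$, as required.

Suppose $r'<\delta\lambda$. Then $r'\le1$. The Hessians at $x_{k-1}$ and $x_k$ differ by at most $\Lambda r'$. Combining (12) with (10) at $x_{k-1}$ gives
$$\lambda'\ge\lambda/2-Cr'\ge\lambda/4.$$
Since $\sigma_{k-1}<\gamma_2\sigma/\gamma_1$, it follows that $r'\ge cr$, and so $E'\ge c\lambda r^2$. Also $r'^3\le4\delta E'$.

Taylor's theorem and Lemma 3.1 now give
$$|g^{\mathsf T}y|\ge E'-Cr'^{\,p+1}\ge E'/2,$$
$$|H[y]^2|+\lambda\|y\|^2\le|\nabla^2f(x_{k-1})[y]^2|+\Lambda r'^3+4E'\le CD'.$$
Substituting into (13) and using (11), we conclude that
$$D'\ge cE'^2/r^3\ge c'\lambda^2r\ge c''\varepsilon^{3/2}z.\qquad∎$$

### A.2 Proof of Proposition 4.3

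Replace $t(s)$ by $t(Rs)/(\lambda R^2)$, so that $\lambda=R=1$. Then $\|g\|>5$, and $g,H,T$ have norm at most $M$. Define
$$F_\omega(s)=t(s)+\tfrac\omega2\|s\|^2,\qquad\kappa=c_1/M,\qquad\zeta=\kappa^2/(20M),$$
where $c_1$ is a small absolute constant.

*A convex problem.* Following [1], we minimize $F_\omega$ over a region where it is convex:
$$\mathcal K_\omega=\{y:\|y\|\le1,\ \nabla^2F_\omega(y)\succeq0\}.$$
This set is convex because the Hessian is affine in $y$. Say that a solve *succeeds* if it returns $y\in\mathcal K_\omega$ with $\|\nabla F_\omega(y)\|\le\zeta$.

We use the ellipsoid method [11, Section 3.2]. Consider a $\mathcal V$-Lipschitz convex function on a convex subset of the unit ball that contains a ball of radius $\varrho$. The method finds a feasible $\delta$-optimal point in $\mathcal O(d^2\log(\mathcal V/(\varrho\delta)))$ steps. Here each step needs only a gradient and a symmetric factorization.

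With a budget of $\mathcal O(d^2\log M)$ steps, the solve succeeds whenever
$$F_\omega\text{ has a stationary point }y_*\text{ with }\|y_*\|\le\tfrac34\text{ and }\nabla^2F_\omega(y_*)\succeq\tfrac\kappa2I.\tag{14}$$
Indeed, $\mathcal K_\omega$ then contains a ball of radius $\kappa/(2M)$. Since the Hessian is affine, every $y\in\mathcal K_\omega$ satisfies $F_\omega(y)-F_\omega(y_*)\ge\kappa\|y-y_*\|^2/6$. For $0\le\omega\le4M$ we also have $\|\nabla F_\omega(y)\|\le6M\|y-y_*\|$. Thus accuracy $\delta=\kappa\zeta^2/(216M^2)$ suffices.

*Bisection.* Condition (14) holds at $\omega=4M$, where $F_\omega$ is $2M$-strongly convex on the unit ball. If the solve succeeds at $\omega=3$, keep its output $y$. Otherwise, $\mathcal O(\log M)$ bisection steps give a success at some $\omega$, with output $y$, and a failure at some $\omega'\in[\omega-\zeta,\omega)$.

In the latter case, suppose $\|y\|<1/2$ and $\nabla^2F_\omega(y)\succ\kappa I$. Then $\|\nabla F_{\omega'}(y)\|\le2\zeta$, and $F_{\omega'}$ is $(\kappa/2)$-strongly convex within distance $\kappa/(4M)$ of $y$. So it has a stationary point within distance $4\zeta/\kappa<\kappa/(4M)$ of $y$. This gives (14) at $\omega'$, contradicting the failure.

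We therefore have a successful pair $(\omega,y)$, with $3\le\omega\le4M$, in one of two situations:

- (i) $\omega=3$ or $\|y\|\ge1/2$. Then $y$ satisfies (8).
- (ii) A factorization of $\nabla^2F_\omega(y)-\kappa I$ gives a unit vector $n$ with $\nabla^2F_\omega(y)[n]^2\le\kappa$.

In both situations $5<\|g\|\le\zeta+6M\|y\|$, so $\|y\|\ge1/(2M)$.

*Removing the errors.* Restrict all polynomials to $\Pi=\operatorname{span}\{y\}$ in (i), and to $\Pi=\operatorname{span}\{y,n\}$ in (ii). Let $\nu=0$ in (i). In (ii), let $\nu\in[0,\kappa]$ be the least eigenvalue of the restricted Hessian at $y$. Put $\hat y=y/\|y\|$ and $h=2(\nabla F_\omega(y)-\nu y)$. Define a symmetric tensor $G$ and a cubic $Q$ by
$$G[s]^3=\frac{3(h^{\mathsf T}s)(\hat y^{\mathsf T}s)^2-2(h^{\mathsf T}\hat y)(\hat y^{\mathsf T}s)^3}{\|y\|^2},\qquad Q(s)=\tfrac16G[s]^3-\tfrac12(G[y]+\nu I)[s]^2.$$
Then $G[y]^2=h$, $\nabla Q(y)=-\nabla F_\omega(y)$ and $\nabla^2Q(y)=-\nu I$. Thus $y$ is a stationary point of $F_\omega+Q$ with positive semidefinite Hessian, and this Hessian is singular in (ii).

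Also $\|G\|\le C(\kappa M+\zeta M^2)$ for an absolute constant $C$. For small $c_1$, this gives $\|\nabla Q(s)\|\le\|s\|$ on the unit ball. Since $\omega\ge3$, every point of that ball which is monotone for $F_\omega+Q$ is monotone for $F_2$.

*The step.* Apply Corollary 4.2 to $F_\omega+Q$ on $\Pi$. If (i) holds and $g^{\mathsf T}y<0$, then $y$ is a descent step. In every other case, $\Pi$ contains a unit vector $s$ that is monotone for $F_2$. Since $\dim\Pi\le2$, finding one is a semialgebraic problem of fixed size.

If $g^{\mathsf T}s<0$, this vector is a descent step. If $g^{\mathsf T}s=0$, then $H[s]^2+\tau T[s]^3/2\le-2$ on $[0,1]$. Rotating $s$ towards $-g$ by an angle of order $c_1/M$ makes $g^{\mathsf T}s$ negative and keeps this expression below $-1$. The rotated vector satisfies (7) and (8). ∎
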